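\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\tos}{\stackrel{d^*}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[Block Lengths for the Periodogram Bootstrap]{The Exact Range of Block Lengths for the Convolved and the Hybrid Periodogram Bootstrap}
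\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The convolved and the hybrid periodogram bootstrap of Meyer, Paparoditis and Kreiss divide periodograms of subsamples of length $b$ by their average and multiply them by a spectral density estimator. The original consistency theorem allows any uniformly consistent estimator and requires $b^3/n\to0$. We determine how far this can be relaxed for asymptotically normal spectral means, over a class of stationary processes with positive spectral density and summable cumulants up to order eight. Consistency holds for all such processes and all uniformly consistent estimators if and only if $b=O(n^{1/3})$. The main counterexample combines a purpose-built perturbation of a given estimator with an absolutely regular process that has the moments of Gaussian white noise up to order eleven. More generally, we find a necessary and sufficient condition on $b$ for every prescribed accuracy of the estimator. For errors of order $o_P(n^{-1/4})$ the condition is $b=o(n^{3/4})$. Beyond this range both procedures fail even if the true spectral density is used, whenever the spectral mean is nonzero and the cumulants up to order twelve are summable. At the boundary the convolved bootstrap acquires an explicit compound Poisson component.
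\end{abstract}

\maketitle

\section{Introduction}

Sample autocovariances, sample autocorrelations and the empirical spectral distribution function of a time series $X_1,\dots,X_n$ are weighted integrals, or ratios of such integrals, of the periodogram
\[
I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{-i\lambda t}\Big|^2,\qquad\lambda\in[-\pi,\pi].
\]
The multiplicative bootstrap of Franke and H\"ardle (1992) and Dahlhaus and Janas (1996) replaces the periodogram ordinates by independent random variables. It therefore loses the part of the limiting variance that comes from the many small covariances between different frequencies.

Meyer, Paparoditis and Kreiss (2018), henceforth MPK, recover this part from periodograms of subsamples of length $b$. The journal version is Meyer et al.\ (2020), and our references to numbered statements are to the 2018 version. Each subsample periodogram is divided by the average of all of them and then multiplied by a spectral density estimator $\widehat f_n$. We call this step the \emph{rescaling}. Averaging randomly selected rescaled periodograms gives the convolved bootstrap, a relative of convolved subsampling, cf.\ Tewes et al.\ (2019). Using them to correct the variance of the multiplicative bootstrap gives the hybrid bootstrap. MPK prove that both are consistent for every uniformly consistent $\widehat f_n$ if $b^3/n\to0$ and $\ln(n)/b\to0$. Related schemes were later developed for multivariate series by Meyer and Paparoditis (2023), for Whittle estimators by Kreiss and Paparoditis (2023), and for functional series by Rademacher et al.\ (2026).

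The condition $b^3/n\to0$ looks like a by-product of the proof. It just excludes the order $n^{1/3}$ usually recommended for block estimators of a variance, cf.\ Hall et al.\ (1995). Moreover, Yu et al.\ (2023) showed that subsampling estimates the variance of a spectral mean under much weaker moment and block conditions, and they used this to widen the scope of the hybrid approach. Their paper is the closest earlier work. In its spatial extension by Bera et al.\ (2025, Theorem 3.1), where the subsample periodograms are centered but not rescaled, the blocks need only grow more slowly than the sample. These results give sufficient conditions. We know of no result showing that any polynomial restriction on $b$ is necessary.

We show that the rescaling imposes such restrictions, and we determine them. Put
\begin{equation}\label{rho}
\rho_n=\min\Big\{\Big(\frac{b^3}{n}\Big)^{1/2},\,b^{1/2}\Big\}+\frac{b^2}{n},\qquad\theta_n=\frac{b^4}{n^3}.
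\end{equation}
Let $b\to\infty$, $b/n\to0$ and $\varepsilon_n\in(0,1]$. Our main result, Theorem \ref{main}, says that either procedure is consistent for all spectral means covered by Assumption \ref{A1} below, and for all estimators with uniform error $o_P(\varepsilon_n)$, if and only if
\[
\varepsilon_n^2\rho_n=O(1)\qquad\text{and}\qquad\theta_n\to0 .
\]
The setting of MPK is $\varepsilon_n=1$. Their theorem thus extends to $b=O(n^{1/3})$ and no further. For estimators that converge faster than $n^{-1/4}$, the range is $b=o(n^{3/4})$.

The two conditions have different causes. The first reflects the largest eigenvalue of the empirical covariance matrix of the subsample periodograms, which can amplify small errors in $\widehat f_n$. To show that it is necessary, we construct a stationary process in which many subsamples share, up to sign, the same pattern of periodogram ordinates above and below the median. No moment of order at most eleven reveals this. The construction rests on the fact that pairwise independent hashing of $\kappa$ keys can produce a bucket of size of order $\sqrt\kappa$, cf.\ Alon et al.\ (1999). Limited independence has been used for other counterexamples by Alon and Nussboim (2008) for random graphs and by Bradley and Pruss (2009) for the central limit theorem. The estimator in our example is designed to fail. We show separately that Bartlett's classical estimator fails when $b$ is of order $n^{2/3}$.

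The second condition reflects an edge effect. A subsample near either end of the series overlaps fewer other subsamples, so its periodogram is less correlated with the average by which it is divided. The resulting bias has the same sign at all frequencies and accumulates. It is present for Gaussian white noise with known spectral density.

Sections \ref{s2} and \ref{s3} fix the statistics and the procedures. Section \ref{s4} gives the sufficient conditions and Section \ref{s5} the counterexamples. Section \ref{s6} combines them and discusses the choice of $b$. The remaining proofs are in the Appendix.

\section{Spectral Means and Ratio Statistics}\label{s2}

Let $(X_t)_{t\in\Z}$ have autocovariance function $\gamma$, spectral density $f$ and fourth order cumulant spectral density $f_4$. Write $M(\varphi,g)=\int_{-\pi}^\pi\varphi(\lambda)g(\lambda)\,d\lambda$ and $R(\varphi,g)=M(\varphi,g)/M(1,g)$. The quantities to be bootstrapped are
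\[
L_n=\sqrt n\big(M(\varphi,I_n)-M(\varphi,f)\big),\qquad L_{n,R}=\sqrt n\big(R(\varphi,I_n)-R(\varphi,f)\big).
\]
Define
\begin{align*}
\tau_1^2(\varphi)&=2\pi\int_{-\pi}^\pi\varphi(\lambda)\big(\varphi(\lambda)+\varphi(-\lambda)\big)f(\lambda)^2\,d\lambda,\\
\tau^2(\varphi)&=\tau_1^2(\varphi)+2\pi\int_{-\pi}^\pi\int_{-\pi}^\pi\varphi(\lambda)\varphi(\lambda')f_4(\lambda,\lambda',-\lambda')\,d\lambda\,d\lambda'.
\end{align*}
We omit the argument if it is $\varphi$. For ratio statistics put $w=M(1,f)\varphi-M(\varphi,f)$ and $\tau_R^2=\tau^2(w)/M(1,f)^4$.

\begin{assumption}\label{A1}\leavevmode
\begin{enumerate}
\item[(i)] The process is real, centered and strictly stationary, with $EX_0^8<\infty$ and $\inf f>0$. Its cumulants of each order up to eight are absolutely summable. Those of orders two and four remain summable after multiplication by the sum of the absolute lags.
\item[(ii)] The function $\varphi:[-\pi,\pi]\to\R$ has bounded variation.
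\item[(iii)] $L_n\tod\cN(0,\tau^2)$ with $\tau^2>0$. In statements on ratio statistics we assume instead that $L_{n,R}\tod\cN(0,\tau_R^2)$ with $\tau_R^2>0$.
\end{enumerate}
\end{assumption}

\begin{remark}
MPK list summability only for the orders two, four and eight. The cumulant expansion in the proof of their Lemma 4.1 also involves intermediate orders, and we include these explicitly. Our counterexamples satisfy both versions. Part (iii) is used only to compare bootstrap limits with the target, and not in the preliminary results of Section \ref{s4}. It implies $\tau_1^2>0$, since $\tau_1^2=0$ forces $\varphi$ to be odd almost everywhere.
\end{remark}

For one result we need the additional condition
\begin{equation}\label{C12}
EX_0^{12}<\infty\text{, and all cumulants up to order twelve are absolutely summable.}
\end{equation}

\section{The Bootstrap Procedures}\label{s3}

Let $\G(m)=\{j\in\Z:1\le|j|\le[m/2]\}$. Denote by $M_m(\varphi,g)$ the Riemann sum for $M(\varphi,g)$ over the frequencies $2\pi j/m$, $j\in\G(m)$, and put $R_m(\varphi,g)=M_m(\varphi,g)/M_m(1,g)$. Let $N=n-b+1$, $k=[n/b]$ and $\lambda_j=2\pi j/b$. We abbreviate $g(\lambda_j)$ to $g_j$, and unspecified sums over $j$ run over $\G(b)$. For vectors $y=(y_t)_{t\le N}$ and $a=(a_j)_{j\in\G(b)}$ put
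\[
\overline y=\frac1N\sum_{t=1}^Ny_t,\qquad y^\circ=y-\overline y,\qquad\|y\|^2=\overline{y^2},\qquad|a|_b^2=\frac1b\sum_ja_j^2 .
\]
Products and powers of vectors are taken coordinatewise. An estimator $\widehat f_n$ is any even, nonnegative function computed from $X_1,\dots,X_n$. The following are the procedures of MPK, who take $n=bk$.

\medskip
\noindent{\bf Convolved bootstrapped periodograms (CBP)}
\begin{enumerate}
\item Let $I_{t,j}$ be the periodogram of $X_t,\dots,X_{t+b-1}$ at $\lambda_j$. Put $\widetilde f_j=N^{-1}\sum_{t=1}^NI_{t,j}$ and $U_{t,j}=I_{t,j}/\widetilde f_j$, with $0/0=1$.
\item Draw $i_1^*,\dots,i_k^*$ independently and uniformly from $\{1,\dots,N\}$, and put $I_j^*=\widehat f_n(\lambda_j)\,k^{-1}\sum_{l=1}^kU_{i_l^*,j}$.
\item Use $L_n^*=\sqrt{bk}\,\big(M_b(\varphi,I^*)-M_b(\varphi,\widehat f_n)\big)$ for spectral means and $L_{n,R}^*=\sqrt{bk}\,\big(R_b(\varphi,I^*)-R_b(\varphi,\widehat f_n)\big)$ for ratio statistics.
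\end{enumerate}

\noindent Thus $L_n^*=k^{-1/2}\sum_lW_{i_l^*}$, where
\[
W_t=W_t[\varphi]=\frac{2\pi}{\sqrt b}\sum_j\varphi_j\widehat f_n(\lambda_j)(U_{t,j}-1).
\]
We have $\overline W=0$ and $\Var^*(L_n^*)=\|W\|^2$. Square brackets indicate the weight function when needed. With $\widetilde w=M_b(1,\widehat f_n)\varphi-M_b(\varphi,\widehat f_n)$,
\begin{equation}\label{ratio}
L_{n,R}^*=\frac{L_n^*[\widetilde w]}{M_b(1,\widehat f_n)\big(M_b(1,\widehat f_n)+(bk)^{-1/2}L_n^*[1]\big)} .
\end{equation}

\medskip
\noindent{\bf Hybrid periodogram bootstrap (HPB)}
\begin{enumerate}
\item Draw i.i.d.\ standard exponential variables $U_j^*=U_{-j}^*$, $1\le j\le[n/2]$. Put $V_n^*=\sqrt n\,M_n\big(\varphi,\widehat f_n(U^*-1)\big)$ and $V_{n,R}^*=\sqrt n\,\big(R_n(\varphi,\widehat f_nU^*)-R_n(\varphi,\widehat f_n)\big)$.
\item Let $\widehat\tau_1^2=\Var^*(V_n^*)$ and $\widehat\tau^2=(\widehat\tau_1^2+\|W\|^2-c_n)_+$, where
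\[
c_n=c_n[\varphi]=\frac{4\pi^2}{b}\sum_j\varphi_j(\varphi_j+\varphi_{-j})\widehat f_n(\lambda_j)^2\,\|U_{\cdot,j}-1\|^2 .
\]
For spectral means use $\widetilde V_n^*=(\widehat\tau/\widehat\tau_1)V_n^*$.
\item Let $\widehat w=M_n(1,\widehat f_n)\varphi-M_n(\varphi,\widehat f_n)$, $\widehat\sigma_1^2=\Var^*(V_n^*[\widehat w])$ and $\widehat\sigma^2=(\widehat\sigma_1^2+\|W[\widetilde w]\|^2-c_n[\widetilde w])_+$. For ratio statistics use $\widetilde V_{n,R}^*=(\widehat\sigma/\widehat\sigma_1)V_{n,R}^*$.
\end{enumerate}

A procedure is \emph{consistent} if the Kolmogorov distance between its conditional law and the law of $L_n$, respectively $L_{n,R}$, is $o_P(1)$. We write $\tos$ for weak convergence of conditional laws in probability.

\section{Bootstrap Validity}\label{s4}

\begin{assumption}\label{A2}
The block length satisfies $b\to\infty$ and $b/n\to0$.
\end{assumption}

\begin{assumption}\label{A3}
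The estimator satisfies $\sup_\lambda|\widehat f_n(\lambda)-f(\lambda)|=o_P(1)$.
\end{assumption}

The multiplicative part of the HPB does not involve $b$. Under Assumptions \ref{A1} and \ref{A3}, MPK (Proposition 4.3 and the proof of Theorem 4.5) show that
\begin{equation}\label{mpb}
\begin{aligned}
V_n^*&\tos\cN(0,\tau_1^2),&\qquad\widehat\tau_1^2&\toP\tau_1^2,\\
V_{n,R}^*&\tos\cN\big(0,\tau_1^2(w)/M(1,f)^4\big),&\widehat\sigma_1^2&\toP\tau_1^2(w).
\end{aligned}
\end{equation}
It remains to study $W$ and $c_n$. Let $\mu_j=EI_{t,j}$. Then $\inf f\le\mu_j\le\sup f$ and $\mu_j=f_j+O(1/b)$ uniformly in $j$. Put
\[
v_{t,j}=\frac{I_{t,j}}{\mu_j}-1,\qquad e_j=\frac1N\sum_{t=1}^Nv_{t,j},\qquad x_j=1+e_j=\frac{\widetilde f_j}{\mu_j},
\]
so that $U_{t,j}-1=(v_{t,j}-e_j)/x_j$. Define a random linear map $T$ by $(Ta)_t=b^{-1/2}\sum_ja_jv_{t,j}$. The rescaling makes the weights data dependent, so we need a bound that holds for all weights at once.

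\begin{lemma}\label{norm}
Under Assumptions \ref{A1} and \ref{A2}, $\sup_{|a|_b\le1}\|Ta\|^2=O_P(1+\rho_n)$.
\end{lemma}

For large $b$, a union bound based on eight moments no longer keeps all denominators $\widetilde f_j$ away from zero. The next lemma controls the exceptional set $B=\{j:x_j<1/2\}$.

\begin{lemma}\label{small}
Under Assumptions \ref{A1} and \ref{A2}:
\begin{enumerate}
\item[(i)] $\sum_{j\in B}x_j^{-4/3}=O_P(b/k^2)$ and $\sum_{j\in B}x_j^{-2}=O_P(b\ln(b)/k^2)$.
\item[(ii)] $b^{-1}\big\|\sum_{j\in B}|U_{\cdot,j}-1|\,\big\|^2=o_P(\theta_n)$.
\item[(iii)] $b^{-1}\sum_j\big|\,\|U_{\cdot,j}-1\|^2-1\big|=o_P(1)+O_P\big((\ln(b)/k^2)^{2/3}\big)=o_P(1+\theta_n)$.
\end{enumerate}
\end{lemma}

From now on let $a_j=2\pi\varphi_j\mu_j$ and $m_b=b^{-1}\sum_ja_j$, so that $m_b\to M(\varphi,f)$. The vector $Z=Ta$ consists of the centered subsample statistics without rescaling. These behave well for all block lengths. This is in substance known from Yu et al.\ (2023), and we include a short proof of the form we need.

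\begin{lemma}\label{plain}
Under Assumptions \ref{A1} and \ref{A2}, $\|Z\|^2\toP\tau^2$ and $\overline{Z^4}=O_P(1)$. For deterministic vectors $y=y^{(n)}$ we have $\overline{yZ}=o_P(1)\|y\|$. In particular, $\overline Z=o_P(1)$.
\end{lemma}

The edge effect is described by the kernel $K(x)=(1-|x|)_+^2$ and the deterministic vector
\[
\zeta_t=\frac{\sqrt b}{N}\sum_{s\in\Z\setminus\{1,\dots,N\}}K\Big(\frac{s-t}b\Big).
\]
It vanishes for $b\le t\le N+1-b$. Uniformly in $1\le t\le b$,
\begin{equation}\label{zeta}
\zeta_t=\zeta_{N+1-t}=\sqrt{k\theta_n}\,\Big(\tfrac13(1-t/b)^3+o(1)\Big).
\end{equation}
Consequently $\|\zeta^\circ\|^2=(2/63+o(1))\,\theta_n$.

\begin{proposition}\label{expansion}
Let Assumptions \ref{A1}--\ref{A3} hold and put $\Delta_n=|\widehat f_n-f|_b$. Then
\[
\|W-Z^\circ-m_b\zeta^\circ\|^2=o_P(1)+O_P(\theta_n)+O_P(1)\,\rho_n\Delta_n^2 .
\]
Under \eqref{C12} the term $O_P(\theta_n)$ can be replaced by $o_P(\theta_n)$.
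\end{proposition}

\begin{theorem}\label{valid}
Let Assumptions \ref{A1}--\ref{A3} hold, and suppose that $\theta_n\to0$ and $\rho_n\Delta_n^2=o_P(1)$. Then $\Var^*(L_n^*)\toP\tau^2$, and the CBP and the HPB are consistent for spectral means and for ratio statistics.
\end{theorem}

\section{Bootstrap Failure}\label{s5}

\subsection{Accurate estimators}

The first result covers, in particular, the choice $\widehat f_n=f$. Let
\[
Y=\frac13\sum_{i=1}^{\Pi}\Upsilon_i^3-\frac16,
\]
where $\Pi$ is Poisson with mean $2$, the $\Upsilon_i$ are uniform on $(0,1)$, and all are independent. Then $EY=0$, $\Var(Y)=2/63$ and $P(Y=0)=0$.

\begin{theorem}\label{edge}
Let Assumptions \ref{A1}--\ref{A3} and \eqref{C12} hold, and let $\rho_n\Delta_n^2=o_P(1+\theta_n)$.
\begin{enumerate}
\item[(i)] Both $\Var^*(L_n^*)$ and $\widehat\tau^2$ equal
\[
\tau^2+\frac2{63}\,M(\varphi,f)^2\,\frac{b^4}{n^3}+o_P\Big(1+\frac{b^4}{n^3}\Big).
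\]
\item[(ii)] If $\theta_n\to\theta<\infty$, then $L_n^*\tos\tau G+\sqrt\theta\,M(\varphi,f)Y$, where $G$ is standard normal and independent of $Y$. If $\theta_n\to\infty$, then $L_n^*/\sqrt{\theta_n}\tos M(\varphi,f)Y$.
\item[(iii)] If $M(\varphi,f)\ne0$, then each of the CBP and the HPB is consistent for $L_n$ if and only if $b=o(n^{3/4})$.
\end{enumerate}
\end{theorem}

\subsection{Bartlett's estimator}

A noisier estimator can cause failure earlier. A natural example is the average of the periodograms of disjoint subsamples, due to Bartlett (1950).

\begin{proposition}\label{bartlett}
Let Assumptions \ref{A1} and \ref{A2} hold with $b^3/n^2\to\vartheta\in[0,\infty)$. Let $\widehat f_n$ be the average of the periodograms of the subsamples starting at $1,b+1,\dots,(k-1)b+1$. Suppose that it satisfies Assumption \ref{A3}, as it does for Gaussian white noise. Then both $L_n^*$ and $\widetilde V_n^*$ converge, in the sense of $\tos$, to
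\[
\cN\Big(0,\ \tau^2+\frac{\vartheta}{45}\,M(\varphi,f)^2\Big).
\]
\end{proposition}

\subsection{A process with a hidden periodogram pattern}

We now show that the factor $\rho_n$ cannot be improved. The first ingredient is a version of the hashing example mentioned in the Introduction.

\begin{lemma}\label{labels}
Let $\kappa\ge1$ and $q\ge2$ be integers. There are pairwise independent variables $A_1,\dots,A_\kappa$, uniform on a set with $q$ elements, such that almost surely at least
\[
r=\big\lceil\tfrac16\min\{\sqrt\kappa,\ \kappa/\sqrt q\,\}\big\rceil
\]
of them coincide.
\end{lemma}

Let $b\ge4$ and $m=\lceil b/2\rceil-1$. For a standard normal vector in $\R^b$, let $E_j$ be $2\pi$ times its periodogram at $\lambda_j$. The variables $E_1,\dots,E_m$ are i.i.d.\ standard exponential. Hence the \emph{pattern} $(\sgn(E_j-\ln2))_{j\le m}$ is uniform on $\{-1,1\}^m$. We set $\sgn(0)=1$.

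\medskip
\noindent{\bf A random word with parameters $(b,\kappa)$}
\begin{enumerate}
\item Let $q$ be the power of two with $b/2\le q<b$. Let $\chi_1,\dots,\chi_m$ be distinct characters of the group $(\Z/2\Z)^{\log_2q}$. Draw labels $A_1,\dots,A_\kappa$ in this group as in Lemma \ref{labels}.
\item Independently of the labels, draw i.i.d.\ uniform signs $\xi_1,\dots,\xi_\kappa$ and $\eta_1,\dots,\eta_m$. Put $\sigma_{l,j}=\xi_l\,\eta_j\,\chi_j(A_l)$.
\item Given these variables, draw $\kappa$ independent vectors in $\R^b$, called \emph{cells}. Cell $l$ has the law of a standard normal vector conditioned to have the pattern $(\sigma_{l,j})_{j\le m}$.
\item Concatenate the cells and append one independent standard normal cell. The word has length $(\kappa+1)b$.
\end{enumerate}

Suppose that Assumption \ref{A2} holds, $\varepsilon_n\in(0,1]$ and $\limsup_n\varepsilon_n^2\rho_n=\infty$. Choose $n_1<n_2<\cdots$ such that, with $b_i=b(n_i)$ and $k_i=[n_i/b_i]$,
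\begin{equation}\label{subseq}
b_i\ge4,\qquad k_i\ge4^i,\qquad\varepsilon_{n_i}^2\rho_{n_i}\ge32^i .
\end{equation}
A word of type $i\ge1$ has parameters $(b_i,\kappa_i)$, where $\kappa_i=[k_i/4^i]$. A word of type $0$ is a single standard normal variable. Give type $i\ge1$ the probability $p_i=2^i/n_i\le2^{-i-2}$, and give the remaining mass to type $0$. The mean word length is finite, because $p_i(\kappa_i+1)b_i\le2^{1-i}$. Let $(X_t)_{t\in\Z}$ be the stationary version of the concatenation of independent words with i.i.d.\ types.

\begin{lemma}\label{process}
This process is absolutely regular and has standard normal marginals. Its joint moments of order at most eleven equal those of Gaussian white noise. For every $\varphi$ of bounded variation, $L_n\tod\cN(0,\tau^2)$ and $L_{n,R}\tod\cN(0,\tau_R^2)$.
\end{lemma}

In particular, $f=1/(2\pi)$, the cumulants of orders three to eleven vanish, and Assumption \ref{A1} holds whenever the relevant limiting variance is positive.

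\begin{theorem}\label{hidden}
Let Assumption \ref{A2} hold with $\ln b=O(k^2)$. Let $\varepsilon_n\in(0,1]$ satisfy $\limsup_n\varepsilon_n^2\rho_n=\infty$, and let $(X_t)$ be the process above. Let $\varphi$ have bounded variation, and let $\check f_n$ be any estimator satisfying Assumption \ref{A3}.
\begin{enumerate}
\item[(i)] If $\tau^2>0$, there are numbers $\delta_n=o(\varepsilon_n)$ and an estimator $\widehat f_n$ with $|\widehat f_n-\check f_n|\le\delta_n\check f_n$ for which neither the CBP nor the HPB is consistent for $L_n$. Along $(n_i)$, both $\Var^*(L_n^*)$ and $\widehat\tau^2$ tend to infinity in probability.
\item[(ii)] If $\tau_R^2>0$, there is an estimator with the same bound for which neither procedure is consistent for $L_{n,R}$.
\end{enumerate}
\end{theorem}

\section{The Exact Range and Practical Issues}\label{s6}

\begin{theorem}\label{main}
Let Assumption \ref{A2} hold and let $\varepsilon_n\in(0,1]$. Call a triple $((X_t),\varphi,(\widehat f_n))$ admissible if Assumption \ref{A1} holds and $\sup_\lambda|\widehat f_n(\lambda)-f(\lambda)|=o_P(\varepsilon_n)$. The following statements are equivalent.
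\begin{enumerate}
\item[(i)] $\Var^*(L_n^*)\toP\tau^2$ for every admissible triple.
\item[(ii)] The CBP is consistent for $L_n$ for every admissible triple.
\item[(iii)] The HPB is consistent for $L_n$ for every admissible triple.
\item[(iv)] $\varepsilon_n^2\rho_n=O(1)$ and $\theta_n\to0$.
\end{enumerate}
For $\varepsilon_n=1$, statement (iv) is equivalent to $b=O(n^{1/3})$.
\end{theorem}

\begin{proof}
Since $\Delta_n=o_P(\varepsilon_n)$, Theorem \ref{valid} shows that (iv) implies the other statements. If $\theta_n\not\to0$, they all fail by Theorem \ref{edge}, applied to Gaussian white noise, $\varphi=1$ and $\widehat f_n=1/(2\pi)$. If $\theta_n\to0$ and $\varepsilon_n^2\rho_n$ is unbounded, then $\ln b=O(k^2)$, and they all fail by Theorem \ref{hidden} with $\varphi=1$ and $\check f_n=1/(2\pi)$. The last assertion follows from \eqref{rho} and $b\to\infty$.
\end{proof}

For $\varepsilon_n=n^{-\alpha}$ and $b$ of exact order $n^\beta$, $0<\beta<1$, condition (iv) reads as follows.
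\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c}
Accuracy of $\widehat f_n$ & Range of $\beta$\\ \hline
$0\le\alpha\le1/8$ & $\beta\le(1+4\alpha)/3$\\
$1/8\le\alpha\le1/6$ & $\beta\le4\alpha$\\
$1/6\le\alpha<1/4$ & $\beta\le1/2+\alpha$\\
$\alpha\ge1/4$ & $\beta<3/4$
\end{tabular}
\end{center}

\begin{remark}
(i) Since $\rho_n\le\sqrt n\,(1+\sqrt{\theta_n})$, the conditions on $\Delta_n$ in Theorems \ref{valid} and \ref{edge} hold whenever $\Delta_n=o_P(n^{-1/4})$. An example is the Parzen lag window estimator with truncation lag of order $n^{1/3}$. Under Assumption \ref{A1} it is uniformly consistent, and its mean square error is $O(n^{-2/3})$ uniformly in $\lambda$. For such estimators the relevant quantity is $b^4/n^3$ rather than $b^3/n$. This agrees with the good results in Table 1 of MPK, where $b^3/n$ ranges from $16$ to about $71$ while $b^4/n^3<0.07$.

(ii) All restrictions found here come from the rescaling. If $\widehat f_n(\lambda_j)=\widetilde f_j$, then $W=Z^\circ$, and Lemma \ref{plain} makes the CBP consistent for $L_n$ under Assumptions \ref{A1} and \ref{A2} alone. For long blocks the noisy average $\widetilde f$ is thus a better choice than the true spectral density. In particular, our counterexamples do not apply to subsampling estimators without rescaling.

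(iii) For ratio statistics we have proved that condition (iv) is sufficient, and that $\varepsilon_n^2\rho_n=O(1)$ is necessary provided $\ln b=O(k^2)$. The cube root is therefore sharp for them too. We do not claim that $\theta_n\to0$ is necessary for ratio statistics. The leading edge term vanishes there, because $M(w,f)=0$.
\end{remark}

\appendix
\section{Proofs}

Constants $C$ depend only on the process and on $\varphi$, and $n$ is taken large. We use freely that $k\sim N/b\sim n/b$, $\theta_n\sim b/k^3$ and $\rho_n\le2b$. We begin with two moment bounds.

\begin{lemma}\label{quad}
Let $2\le p\le4$, or $2\le p\le6$ under \eqref{C12}. Let $Q_1,\dots,Q_p$ be quadratic forms in finitely many $X_u$. Suppose that their symmetric matrices have entries bounded in modulus by $\alpha$ and absolute row sums bounded by $\nu\ge\alpha$. If the matrix of $Q_1$ has at most $\ell$ nonzero rows, then $|\cum(Q_1,\dots,Q_p)|\le C\ell\alpha\nu^{p-1}$.
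\end{lemma}

\begin{proof}
By Theorem 2.3.2 of Brillinger (1981), a joint cumulant of $p$ products $X_uX_{u'}$ is a sum, over the indecomposable partitions of the $2p$ indices, of the products of the cumulants of the blocks. As $EX_u=0$, a contributing partition has $g\le p$ blocks. Take the blocks as vertices and the $p$ matrices as edges. This graph is connected. Fix a spanning tree, rooted at the block that contains the first index of $Q_1$.

Bound the $p-g+1$ matrix entries outside the tree by $\alpha$, and sum from the leaves towards the root. In a leaf, the sum over all indices except the one joined to the parent is at most $C$, by summability of the cumulants. The sum over that last index is at most $\nu$. In the root we sum last over the first index of $Q_1$, which takes at most $\ell$ values. The total is at most $C\ell\alpha^{p-g+1}\nu^{g-1}\le C\ell\alpha\nu^{p-1}$.
\end{proof}

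In particular, let $Q$ be a form in $X_1,\dots,X_n$ with $\alpha=C/n$ and $\nu=CD/n$, where $1\le D\le n$. Its $p$th cumulant is $O((D/n)^{p-1})$, so
\begin{equation}\label{fourth}
E(Q-EQ)^4\le C(D/n)^2 .
\end{equation}
The form $\widetilde f_j$ is of this kind with $D=b$. Hence
\begin{equation}\label{emom}
Ee_j^4\le Ck^{-2},\qquad\text{and}\qquad Ee_j^6\le Ck^{-3}\ \text{ under \eqref{C12}.}
\end{equation}

Next put $d_{t,j}=(2\pi b)^{-1/2}\sum_{u=t}^{t+b-1}X_ue^{-i\lambda_ju}$, so that $I_{t,j}=d_{t,j}d_{t,-j}$. Let $\langle h\rangle=1+\operatorname{dist}(h,b\Z)$. The following facts hold uniformly in all indices, for $2\le p\le8$, and for $p\le12$ under \eqref{C12}.
\begin{enumerate}
\item[(D1)] A joint cumulant of $p$ variables $d_{t,j}$ is $O(b^{1-p/2})$.
\item[(D2)] If two of its time indices differ by at least $2b$, it is $o(b^{1-p/2})$. For $p=2$ it is then $o(1/b)$.
\item[(D3)] If its time indices are $t$ and $s$, both occurring, then the sum of its modulus over $s\in\Z$ is $O(b)$.
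\item[(D4)] $E(d_{t,j}d_{s,-j'})=f_j\,b^{-1}\sum_ue^{-i(\lambda_j-\lambda_{j'})u}+O(1/b)$, where $u$ runs over the intersection of the two subsamples. In particular, it is $O(\langle j-j'\rangle^{-1})$.
\end{enumerate}
For (D1), let one index $u$ run over its $b$ values and sum the cumulants of $X$ over the others. In (D2) only terms with a lag exceeding $b$ occur, and $\sum_{|h|>b}|\gamma(h)|=o(1/b)$. For (D3), note in addition that a given time point lies in $b$ subsamples, which gives $O(b^{2-p/2})$. For (D4), collect the terms containing $\gamma(h)$. Their range of summation differs from the intersection by at most $2|h|$ points, and $\sum_h|h\gamma(h)|<\infty$.

From (D1) and (D4) we get $E(1+v_{t,j})^4\le C$ and
\begin{equation}\label{covv}
\Cov(v_{t,j},v_{s,j})=K\Big(\frac{s-t}b\Big)+O\big(b^{-1}+\langle2j\rangle^{-2}\big).
\end{equation}

\begin{lemma}\label{decor}
Let $p\in\{1,2\}$, or $p\le3$ under \eqref{C12}. Put $P_j=\prod_{i=1}^pv_{t_i,j}$ and $P_j'=\prod_{i=1}^pv_{s_i,j}$. For all real numbers $c_j$,
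\[
\Big|\Cov\Big(\sum_jc_jP_j,\sum_jc_jP_j'\Big)\Big|\le C\sum_jc_j^2 .
\]
If one of the $2p$ time indices is at distance at least $2b$ from all the others, then $C$ can be replaced by a uniform $o(1)$.
\end{lemma}

\begin{proof}
Expand $\Cov(P_j,P'_{j'})$ in cumulants of its $4p$ factors $d$. A contributing partition has no singleton and has a block that meets both $P_j$ and $P'_{j'}$. Because each $v$ is centered, no block consists of just the two factors of one $v$.

By (D1), a partition with $g$ blocks contributes $O(b^{g-2p})$. This is $O(1/b)$ unless all blocks are pairs. In that case the number of pairs joining $P_j$ to $P'_{j'}$ is even and positive. So (D4) gives
\[
|\Cov(P_j,P'_{j'})|\le C\big(b^{-1}+\langle j-j'\rangle^{-2}+\langle j+j'\rangle^{-2}\big).
\]
The right side has bounded row and column sums, which proves the first claim. If one time index is isolated, some block joins it to another time index. By (D1) and (D2), every partition then contributes $o(1/b)$.
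\end{proof}

\begin{proof}[\sc Proof of Lemma \ref{norm}]
Let $V$ be the matrix $(v_{t,j})$. The supremum equals the operator norm of $\Sigma=V^\top V/N$, and also that of $\Gamma=VV^\top/N$. We bound each matrix by the operator norm of its mean plus the Frobenius norm of its deviation from the mean.

By Lemma \ref{decor} with $p=1$, the norm of $E\Sigma$ is bounded. Every term in the cumulant expansion of $\Cov(v_{t,j}v_{t,j'},v_{s,j}v_{s,j'})$ has a block containing both time indices. Applying (D3) to this block and (D1) to the others gives $\Var(\Sigma_{jj'})\le Cb/N$; cf.\ also the proof of Lemma 4.1 in MPK. Hence the norm of $\Sigma$ is $O_P(1+(b^3/n)^{1/2})$.

The same use of (D3) gives $\sum_s|\Cov(v_{t,j},v_{s,j})|\le Cb$. So the symmetric matrix $E\Gamma$ has absolute row sums at most $Cb^2/N$. Lemma \ref{decor} with $p=2$ gives $\Var(\Gamma_{ts})\le Cb/N^2$. Hence the norm of $\Gamma$ is $O_P(b^2/n+b^{1/2})$. The smaller of the two bounds is $O_P(1+\rho_n)$.
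\end{proof}

\begin{proof}[\sc Proof of Lemma \ref{small}]
(i) The idea is that $d_{t,j}$ cannot stay small unless its increments in $t$ do. Let $f_{\min}=\inf f$. For an integer $1\le D\le b$ put
\[
Q=\frac b{DN}\sum_{t=1}^{N-D}|d_{t+D,j}-d_{t,j}|^2\le\frac{4b}D\,\widetilde f_j .
\]
Each increment is a linear form in $2D$ distinct variables, with coefficients of modulus $(2\pi b)^{-1/2}$. Since $E|\sum_uc_uX_u|^2\ge2\pi f_{\min}\sum_u|c_u|^2$, we get $EQ\ge2f_{\min}(N-D)/N\ge f_{\min}$. Each $X_u$ occurs in at most $2D$ increments. So the matrix of $Q$ has entries $O(1/n)$ and absolute row sums $O(D/n)$. By \eqref{fourth},
\[
P\big(\widetilde f_j\le f_{\min}D/(8b)\big)\le P(Q\le f_{\min}/2)\le C(D/n)^2 .
\]
Let $c_0=f_{\min}/(8\sup f)$. For $1/b\le x\le c_0$ take $D=\lceil xb/c_0\rceil$, and for $c_0<x\le1/2$ use \eqref{emom}. This yields
\[
P(x_j\le x)\le Cx^2/k^2,\qquad1/b\le x\le1/2 .
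\]
In particular, $\min_jx_j>1/b$ with probability tending to one, and we work on this event from now on. Summing over dyadic ranges of $x$ shows that $E\big(x_j^{-p}\one\{1/b<x_j<1/2\}\big)$ is $O(k^{-2})$ for $p=4/3$ and $O(k^{-2}\ln b)$ for $p=2$. Markov's inequality gives (i).

(ii) Put $S_t=\sum_{j\in B}U_{t,j}$ and $H_j=N^{-1}\sum_t(1+v_{t,j})^4$, so that $EH_j\le C$. Each $U_{\cdot,j}$ has average one. Therefore $\overline S=|B|$, which is $O_P(b/k^2)$ by (i). Since $U_{t,j}=(1+v_{t,j})/x_j$, H\"older's inequality in $j$ gives
\[
\overline{S^4}\le\Big(\sum_{j\in B}x_j^{-4/3}\Big)^3\sum_jH_j=O_P(b^4/k^6).
\]
H\"older's inequality in $t$ gives $\|S\|^2\le(\overline S)^{2/3}(\overline{S^4})^{1/3}=O_P(b^2k^{-10/3})$. Finally, $\sum_{j\in B}|U_{t,j}-1|\le S_t+\overline S$ and $bk^{-10/3}=o(\theta_n)$.

(iii) We have $\|U_{\cdot,j}-1\|^2=(\Sigma_{jj}-e_j^2)/x_j^2$. For $j\notin B$ the summand is therefore at most $C(|\Sigma_{jj}-1|+|e_j|+e_j^2)$. The average of these bounds is $o_P(1)$, by \eqref{covv}, \eqref{emom} and $\Var(\Sigma_{jj})\le Cb/N$. For $j\in B$ the summand is at most $\|U_{\cdot,j}\|^2\le x_j^{-4/3}H_j^{1/3}$, by the interpolation used in (ii). Moreover,
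\[
\frac1b\sum_{j\in B}x_j^{-4/3}H_j^{1/3}\le\Big(\frac1b\sum_{j\in B}x_j^{-2}\Big)^{2/3}\Big(\frac1b\sum_jH_j\Big)^{1/3}=O_P\big((\ln(b)/k^2)^{2/3}\big).
\]
This rate is $o(1)$ where $k\ge\ln b$. Where $k<\ln b$ it is $o(\theta_n)$, since $\theta_n\sim b/k^3$.
\end{proof}

\begin{proof}[\sc Proof of Lemma \ref{plain}]
We have $Z_t=2\pi b^{-1/2}\sum_j\varphi_j(I_{t,j}-\mu_j)$. The limit $EZ_t^2\to\tau^2$ is the classical variance formula for a discretized spectral mean. It is the computation of $R1+R2$ in the proof of Lemma 4.2 of MPK, and it needs only $b\to\infty$.

The matrix of $Z_t$ has entries $b^{-3/2}\sum_j\varphi_j\cos(\lambda_j(u-u'))$. By summation by parts, these are $O(b^{-1/2}\langle u-u'\rangle^{-1})$. Apply Lemma \ref{quad} with $\ell=b$, $\alpha=Cb^{-1/2}$ and $\nu=Cb^{-1/2}\ln b$. All joint fourth cumulants of the $Z_t$ are then $O(\ln^3(b)/b)$, and hence $EZ_t^4\le C$.

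Uniformly in $|t-s|\ge2b$, Lemma \ref{decor} gives $\Cov(Z_t,Z_s)=o(1)$, and so
\[
\Cov(Z_t^2,Z_s^2)=\cum(Z_t,Z_t,Z_s,Z_s)+2\Cov(Z_t,Z_s)^2=o(1).
\]
Thus $\Var(\|Z\|^2)=O(1/k)+o(1)$ and $E(\overline{yZ})^2\le(O(1/k)+o(1))\|y\|^2$.
\end{proof}

\begin{proof}[\sc Proof of Proposition \ref{expansion}]
Put $\widehat a_j=2\pi\varphi_j\widehat f_n(\lambda_j)$. Then $\max_j|\widehat a_j|=O_P(1)$ and $|\widehat a-a|_b\le C(\Delta_n+1/b)$. By Lemma \ref{small}(ii), the frequencies in $B$ contribute to $W$ a vector with squared norm $o_P(\theta_n)$. The other frequencies contribute $(T(\widehat a\one_{B^c}/x))^\circ$. Write
\begin{equation}\label{taylor}
\widehat a\one_{B^c}/x=a-ae+a',\qquad|a_j'|\le2|\widehat a_j-a_j|+Ce_j^2 .
\end{equation}
Outside $B$ the bound follows from $1/x=1-e+e^2/x$. On $B$ it holds because $1/2<|e_j|\le1$. By Lemma \ref{norm} and \eqref{emom},
\[
\|Ta'\|^2=O_P(1+\rho_n)\,(\Delta_n^2+b^{-2}+k^{-2}).
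\]
Here $(1+\rho_n)/b^2\to0$, and
\begin{equation}\label{rhok}
(1+\rho_n)/k^2\le C(\sqrt b/k^2+b/k^3)\le C(1/k+\theta_n).
\end{equation}
So $Ta'$ is within the claimed error.

It remains to treat $T(ae)$. For later use we allow any probability weights $\pi_1,\dots,\pi_N$ that give mass $O(1/k)$ to every interval of length $b$, and we put $e_j^\pi=\sum_s\pi_sv_{s,j}$. Then
\[
\Var\big((T(ae^\pi))_t\big)=\frac1b\sum_{s,s'}\pi_s\pi_{s'}\Cov\Big(\sum_ja_jv_{t,j}v_{s,j},\sum_ja_jv_{t,j}v_{s',j}\Big).
\]
Except on a set of pairs of mass $O(1/k)$, the index $s$ is at distance at least $2b$ from $t$ and $s'$. By Lemma \ref{decor}, the variance is $o(1)$ uniformly in $t$. The mean is given by \eqref{covv}, whose error terms have a bounded sum over $j$. Therefore
\begin{equation}\label{drift}
\max_tE\Big((T(ae^\pi))_t-m_b\sqrt b\sum_s\pi_sK\Big(\frac{s-t}b\Big)\Big)^2\longrightarrow0 .
\end{equation}
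For $\pi_s=1/N$ the subtracted term is a constant minus $m_b\zeta_t$. Centering removes the constant and does not increase the norm. Hence $\|(T(ae))^\circ+m_b\zeta^\circ\|=o_P(1)$, which proves the first assertion.

Now assume \eqref{C12}. Expanding one step further gives $a'=ae^2+a''$ with $|a_j''|\le2|\widehat a_j-a_j|+C|e_j|^3$. By \eqref{emom}, the bound for $\|Ta'\|^2$ holds for $a''$ with $k^{-3}$ in place of $k^{-2}$. By \eqref{rhok}, $(1+\rho_n)/k^3=o(1+\theta_n)$.

The variance of $(T(ae^2))_t$ is uniformly $o(1)$ by the preceding argument, now with $p=3$ in Lemma \ref{decor}. Its mean is $b^{-1/2}\sum_ja_j\cum(v_{t,j},e_j,e_j)$. Apply Lemma \ref{quad} to $v_{t,j}/k$, $e_j$, $e_j$ with $\ell=b$, $\alpha=C/n$ and $\nu=C/k$. This gives $\cum(v_{t,j},e_j,e_j)=O(k^{-2})$. Hence $E\|T(ae^2)\|^2=o(1)+O(b/k^4)=o(1+\theta_n)$.
\end{proof}

\begin{proof}[\sc Proof of Theorem \ref{valid}]
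Proposition \ref{expansion} and \eqref{zeta} give $\|W-Z^\circ\|=o_P(1)$. By Lemma \ref{plain}, $\|W\|^2\toP\tau^2$. For any vector $y$ with $\overline y=0$, the sum $k^{-1/2}\sum_ly_{i_l^*}$ has conditional mean zero and conditional variance $\|y\|^2$. So we may replace $W$ by $Z^\circ$ in $L_n^*$. As $\overline{Z^4}/k=o_P(1)$, Lyapunov's theorem yields $L_n^*\tos\cN(0,\tau^2)$. Lemma \ref{small}(iii) and Assumption \ref{A3} give $c_n\toP\tau_1^2$. By \eqref{mpb}, $\widetilde V_n^*$ has the same limit as $L_n^*$.

The same arguments apply to the weight functions $1$ and $w$. The function $\widetilde w-w$ is a linear combination of $\varphi$ and $1$ with coefficients $o_P(1)$. Hence $\|W[\widetilde w]-W[w]\|=o_P(1)$ and $c_n[\widetilde w]\toP\tau_1^2(w)$. By \eqref{ratio} and \eqref{mpb}, both $L_{n,R}^*$ and $\widetilde V_{n,R}^*$ converge to $\cN(0,\tau_R^2)$. All these limits are continuous distributions, so consistency follows from Assumption \ref{A1}(iii).
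\end{proof}

\begin{proof}[\sc Proof of Theorem \ref{edge}]
(i) By Proposition \ref{expansion}, $W$ differs from $Z^\circ+m_b\zeta^\circ$ by a centered vector with squared norm $o_P(1+\theta_n)$. By Lemma \ref{plain}, the inner product of $Z^\circ$ and $\zeta^\circ$ is $o_P(\sqrt{\theta_n})$. Together with \eqref{zeta} this gives the formula for $\|W\|^2$. Lemma \ref{small}(iii) gives $c_n=\tau_1^2+o_P(1+\theta_n)$, and the formula for $\widehat\tau^2$ follows.

(ii) Let $\theta_n\to\theta<\infty$. Put $y_t=m_b\zeta_t/\sqrt k$ and $c=\sqrt\theta\,M(\varphi,f)$. Up to a negligible term,
\[
L_n^*=\sum_{l=1}^k\big(Z^\circ_{i_l^*}/\sqrt k+y_{i_l^*}\big)-k\overline y ,
\]
and $k\overline y\to c/6$ by \eqref{zeta}. The conditional characteristic function of one summand, at $u\in\R$, is
\[
\frac1N\sum_te^{iuZ_t^\circ/\sqrt k}+\frac1N\sum_te^{iuZ_t^\circ/\sqrt k}\big(e^{iuy_t}-1\big).
\]
By Lemma \ref{plain}, the first term is $1-u^2\tau^2/(2k)+o_P(1/k)$. The second term has at most $2b$ nonzero summands. By H\"older's inequality, replacing $e^{iuZ_t^\circ/\sqrt k}$ by $1$ in it causes an error $O_P(k^{-1/2}k^{-3/4})$. By \eqref{zeta}, the characteristic function is therefore
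\[
1+\frac1k\Big(-\frac{u^2\tau^2}2+2\int_0^1\big(e^{iucx^3/3}-1\big)\,dx+o_P(1)\Big).
\]
Taking the $k$th power proves the first claim. If $\theta_n\to\infty$, divide by $\sqrt{\theta_n}$. The contribution of $Z^\circ$ becomes negligible, and the same calculation applies with $c=M(\varphi,f)$.

(iii) Sufficiency is Theorem \ref{valid}. If $\theta_n\not\to0$, pass to a subsequence with $\theta_n\to\theta\in(0,\infty]$. For finite $\theta$, parts (i) and (ii) and \eqref{mpb} show that both bootstrap laws have limits with variance larger than $\tau^2$. For $\theta=\infty$, both give mass $o_P(1)$ to every bounded interval.
\end{proof}

\begin{proof}[\sc Proof of Proposition \ref{bartlett}]
Here $\theta_n\to0$. Let $\pi$ be uniform on $\{1,b+1,\dots,(k-1)b+1\}$. Then $\widehat a=a(1+e^\pi)$, and $E(e_j^\pi)^4\le Ck^{-2}$ by \eqref{fourth}. Replace \eqref{taylor} by
\[
\widehat a\one_{B^c}/x=a+ae^\pi-ae+a',\qquad|a_j'|\le C\big(e_j^2+(e_j^\pi)^2\big).
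\]
As in the proof of Proposition \ref{expansion}, the frequencies in $B$ and the vectors $Ta'$ and $(T(ae))^\circ$ are negligible. By \eqref{drift}, $\|W-Z^\circ-m_by^\circ\|=o_P(1)$, where $y_t=\sqrt b\sum_s\pi_sK((s-t)/b)$.

Since $\sqrt b/k\to\sqrt\vartheta$, the $y_t$ are uniformly bounded. For $t\le(k-1)b+1$, which excludes fewer than $b$ indices,
\[
y_t=\frac{\sqrt b}k\big(z^2+(1-z)^2\big),
\]
where $z$ is the fractional part of $(t-1)/b$. For $z$ uniform on $(0,1)$, the variance of $z^2+(1-z)^2$ is $1/45$. Hence $\|W\|^2\toP\tau^2+\vartheta M(\varphi,f)^2/45$ by Lemma \ref{plain}. We conclude as in the proof of Theorem \ref{valid}.

For standard Gaussian white noise, $2\pi\widehat f_n(\lambda)$ is an average of $k$ i.i.d.\ variables with mean one and uniformly exponential tails. The supremum norm of a trigonometric polynomial of degree less than $b$ is at most twice its maximum modulus on $8b$ equally spaced points. Since $\ln(b)/k\to0$, a union bound gives Assumption \ref{A3}.
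\end{proof}

\begin{proof}[\sc Proof of Lemma \ref{labels}]
The case $\kappa=1$ is trivial. Otherwise we first find a list of $\kappa$ values whose multiplicities $N_1,\dots,N_q$ satisfy $\max_sN_s\ge r$ and
\begin{equation}\label{collide}
\sum_sN_s(N_s-1)\le\kappa(\kappa-1)/q .
\end{equation}
If $\kappa\le q$, use one value $r$ times and all others at most once. For $r\ge2$ we have $r(r-1)\le\kappa^2/(18q)$, which gives \eqref{collide}.

If $\kappa>q$, spread $\kappa-r+1$ entries as evenly as possible and add $r-1$ copies of a most frequent value. The Euclidean distance of $(N_s)$ from the constant vectors is at most $\sqrt q/2+r-1\le\frac23\sqrt\kappa$. Thus $\sum_s(N_s-\kappa/q)^2\le\kappa(1-1/q)$, which is equivalent to \eqref{collide}.

In this list the proportion of equal pairs is at most $1/q$. In a constant list it is $1$. Choose between the two lists at random, so that the expected proportion is exactly $1/q$. Then apply independent uniform permutations to the positions and to the values. For $l\ne l'$ we get $P(A_l=A_{l'})=1/q$. By symmetry in the values, $(A_l,A_{l'})$ is uniform.
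\end{proof}

\begin{proof}[\sc Proof of Lemma \ref{process}]
\emph{Moments.} Consider the product of the $\sigma_{l,j}$ over a nonempty set of at most five positions. Averaging over $\xi$ and $\eta$ gives zero unless every row and every column contains an even number of these positions. The only such sets are rectangles $\{l,l'\}\times\{j,j'\}$. For a rectangle the product is $\chi(A_l)\chi(A_{l'})$ with the nontrivial character $\chi=\chi_j\chi_{j'}$. It has mean zero by pairwise independence. Hence any five of the $\sigma_{l,j}$ are independent uniform signs.

Write each cell in the real orthonormal Fourier basis. There is a pair of coordinates for each $j\le m$, and there are one or two further coordinates that the conditioning does not affect. Given the signs, all pairs and further coordinates are independent. The law of pair $(l,j)$ is rotation invariant and depends only on $\sigma_{l,j}$.

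Take a monomial of degree at most eleven in these coordinates. Its conditional mean is zero if some pair occurs with total degree one. Otherwise at most five pairs occur, and the conditional mean is a function of at most five signs. So the mean is the same as if all signs were independent, in which case the word is Gaussian white noise.

Given the positions and types of the words, their contents are independent. The statement on moments therefore carries over to $(X_t)$. Moreover, each row $(\sigma_{l,j})_{j\le m}$ is uniform given the labels, because of $\eta$. Consequently
\begin{equation}\label{cell}
\text{given the labels, every single cell is a standard normal vector.}
\end{equation}
This identifies the marginals.

\emph{Mixing.} The type of the current word and the position within it form a stationary, irreducible, aperiodic Markov chain with countable state space. Such a chain is absolutely regular, cf.\ Bradley (2005, Theorem 3.2). This remains true if we attach i.i.d.\ auxiliary variables to all time points. Generate each word from its type and the auxiliary variable at its starting point. Then $(X_t)_{t\le0}$ is a function of the enlarged chain up to time $0$. Likewise, $(X_t)_{t\ge h}$ is a function of the enlarged chain from time $h/2$ on, unless the word covering $h$ starts before $h/2$. The probability of this exception tends to zero, so $(X_t)$ is absolutely regular.

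\emph{Central limit theorem.} We use the following theorem of Denker (1986). Let a strictly stationary, centered, strongly mixing sequence have partial sums $S_n$ with $\Var(S_n)/n\to s^2\in(0,\infty)$. If $S_n^2/n$ is uniformly integrable, then $S_n/\sqrt n\tod\cN(0,s^2)$.

Apply this to a nonzero finite linear combination of the sequences $X_tX_{t+h}-\gamma(h)$, $h\ge0$. Its partial sums have the same moments up to order four as under Gaussian white noise. Thus $\Var(S_n)=ns^2$ with $s^2>0$, and $ES_n^4=O(n^2)$. Finitely many sample autocovariances $\widehat\gamma(h)$ are therefore jointly asymptotically normal, with the white noise limit.

Now $M(\varphi,I_n)=\sum_{h=0}^{n-1}c_h\widehat\gamma(h)$, where the cosine coefficients $c_h$ of $\varphi$ are square summable. This statistic has mean $M(\varphi,f)$. The $\widehat\gamma(h)$ are uncorrelated with variances at most $2/n$. So the lags $h>H$ contribute to $L_n$ a variance of at most $2\sum_{h>H}c_h^2$. Letting $H\to\infty$ proves the claim for $L_n$. The claim for $L_{n,R}$ follows from $L_{n,R}=\sqrt n\,M(w,I_n)/(M(1,I_n)M(1,f))$.
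\end{proof}

\begin{proof}[\sc Proof of Theorem \ref{hidden}]
We treat both parts together. In part (i) let $\psi=\varphi$. In part (ii) let $\psi=w$, and let $W$ stand for $W[\widetilde w]$. In either case $\psi$ is not almost everywhere odd, so
\[
c=\frac{\ln2}{4\pi}\int_0^\pi|\psi(\lambda)+\psi(-\lambda)|\,d\lambda>0 .
\]

\emph{The estimator.} Put $\delta_{n_i}=2^{-i}\varepsilon_{n_i}$, and $\delta_n=0$ for all other $n$. For $1\le s\le N$ let $g^{(s)}$ be the even, piecewise linear function that vanishes at $0$ and $\pi$ and has the values
\[
g_j^{(s)}=\sgn(\psi_j+\psi_{-j})\,\sgn(2\pi I_{s,j}-\ln2),\qquad1\le j\le m .
\]
Compute $W$ for each of the $2N$ candidates $\check f_n(1\pm\delta_ng^{(s)})$. Let $\widehat f_n$ be the first candidate that maximizes
\[
J=\#\{t\le N:|W_t|\ge c\,\delta_n\sqrt b\,\}.
\]
This is a function of the data. It satisfies $|\widehat f_n-\check f_n|\le\delta_n\check f_n$, and hence Assumption \ref{A3}.

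From now on $n=n_i$, $\delta=\delta_n$, and $r$ is the number in Lemma \ref{labels} for a word of type $i$. We have $r\ge1$, $\kappa_i\ge k/(2\cdot4^i)$ and $q<b$. Hence
\[
\frac{rb}k\ge\max\Big\{\frac bk,\ \frac1{12\cdot4^i}\min\Big(\frac b{\sqrt k},\sqrt b\Big)\Big\}\ge\frac{\rho_n}{24\cdot4^i}.
\]
By \eqref{subseq} it follows that
\begin{equation}\label{blow}
\delta^2rb/k\longrightarrow\infty .
\end{equation}

\emph{Subsamples with a common pattern.} Let $\overline\ell$ be the mean word length. Consider the first $[n/(2\overline\ell)]$ words that start at positive times. By the law of large numbers they lie within $\{1,\dots,n\}$ with probability tending to one. Since $np_i=2^i$, one of them has type $i$ with probability tending to one. On this event take the first such word. Condition on the positions and types of all words and on the labels of this word.

Select $r$ cells $l_1,\dots,l_r$ of the word that have a common label, and let $t_1,\dots,t_r$ be their starting points. Their patterns agree up to the signs $\xi_l$. Put $g=g^{(t_1)}$. Since $\mu_j=1/(2\pi)$, for each $p\le r$ we have
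\[
\Big|\frac1b\sum_j\psi_jg_jv_{t_p,j}\Big|=\Big|\frac1b\sum_{j=1}^m|\psi_j+\psi_{-j}|\,\sgn(E_j-\ln2)(E_j-1)\Big|,
\]
where $E_j=2\pi I_{t_p,j}$. By \eqref{cell}, the $E_j$ are i.i.d.\ standard exponential, and $E\{\sgn(E_j-\ln2)(E_j-1)\}=\ln2$. Therefore
\begin{equation}\label{lln}
\Big|\frac1b\sum_j\psi_jg_jv_{t_p,j}\Big|\longrightarrow2c\qquad\text{in conditional $L^1$, uniformly in $p$.}
\end{equation}

Fix $\omega\in(0,1)$ and let $\cT=\{t_p+h:p\le r,\ 0\le h<\omega b\}$, so that $|\cT|\ge\omega rb$. Because of the appended cell, the subsamples starting in $\cT$ lie inside the word. For $t=t_p+h\in\cT$, the difference $d_{t,j}-d_{t_p,j}$ consists of two linear forms in $h$ variables, each within a single cell. By \eqref{cell} and Minkowski's inequality, its conditional $L^8$ norm is at most $C\sqrt\omega$. So, conditionally,
\begin{equation}\label{shift}
E|v_{t,j}-v_{t_p,j}|\le C\sqrt\omega,\qquad E(1+v_{t,j})^4\le C .
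\end{equation}
To pass from $v$ to $U-1$, note that
\[
\frac1b\sum_j|U_{t,j}-1-v_{t,j}|\le\Big(\frac1b\sum_j(1+v_{t,j})^4\Big)^{1/4}\Big(\frac1b\sum_j|e_j/x_j|^{4/3}\Big)^{3/4}.
\]
The last factor does not depend on $t$. It is $o_P(1)$ by \eqref{emom} and Lemma \ref{small}(i). With \eqref{shift} we obtain
\begin{equation}\label{resc}
\frac1{b|\cT|}\sum_{t\in\cT}\sum_j|U_{t,j}-1-v_{t,j}|=o_P(1),\qquad\frac1{b|\cT|}\sum_{t\in\cT}\sum_j|U_{t,j}-1|=O_P(1).
\end{equation}

\emph{A lower bound for $J$.} Let $W^\pm$ belong to the candidates $\check f_n(1\pm\delta g)$. We claim that
\begin{equation}\label{diff}
F_t:=\frac{W_t^+-W_t^-}{2\delta\sqrt b}=\frac1b\sum_j\big(\psi_jg_j+o_P(1)\big)(U_{t,j}-1),
\end{equation}
where the $o_P(1)$ term is uniform in $j$ and does not depend on $t$. In part (i) this holds because $2\pi\check f_n\to1$ uniformly in probability.

In part (ii), write $\widetilde w(h)=M_b(1,h)\varphi-M_b(\varphi,h)$, which is linear in the function $h$. The exact coefficient of $U_{t,j}-1$ in \eqref{diff} is the value at $\lambda_j$ of
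\[
2\pi\check f_n\big(\widetilde w(\check f_n)\,g+\widetilde w(\check f_ng)\big).
\]
Here $\widetilde w(\check f_n)\to w$ uniformly in probability. By \eqref{cell}, $g_1,\dots,g_m$ are conditionally i.i.d.\ uniform signs. So $M_b(1,\check f_ng)$ and $M_b(\varphi,\check f_ng)$ are $o_P(1)$, and \eqref{diff} follows.

By \eqref{lln}--\eqref{diff}, the average of $\big||F_t|-2c\big|$ over $\cT$ is bounded by the sum of an $o_P(1)$ term and a nonnegative variable with mean at most $C\sqrt\omega$. Hence this average is at most $c/2$ with probability at least $1-C\sqrt\omega-o(1)$. In that case $|F_t|\ge c$ for at least half of the $t\in\cT$. For each such $t$, one of $|W_t^+|$ and $|W_t^-|$ is at least $c\delta\sqrt b$. As $\widehat f_n$ maximizes $J$,
\begin{equation}\label{count}
\liminf_{i\to\infty}P\big(J\ge\omega rb/4\big)\ge1-C\sqrt\omega .
\end{equation}

\emph{Failure of the HPB.} Since $N\le2kb$, on the event in \eqref{count} we have $\|W\|^2\ge c^2\omega\,\delta^2rb/(8k)$. The estimator does not depend on $\omega$, which can be taken arbitrarily small. By \eqref{blow}, $\|W\|^2\to\infty$ in probability along $(n_i)$. As $\ln b=O(k^2)$, Lemma \ref{small}(iii) shows that $c_n$ and $c_n[\widetilde w]$ are $O_P(1)$. Thus $\widehat\tau^2$, respectively $\widehat\sigma^2$, tends to infinity. By \eqref{mpb}, the HPB is inconsistent.

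\emph{Failure of the CBP.} Suppose that the CBP is consistent, and put $Y_l^*=W_{i_l^*}/\sqrt k$. Then $\sum_lY_l^*$ has a centered normal limit in the sense of $\tos$. In part (ii) this follows from \eqref{ratio}, whose denominator tends to one because $\|W[1]\|^2=O_P(b)$ by Proposition \ref{expansion}.

Pass to a subsequence of $(n_i)$ along which the conditional laws converge almost surely. Fix $\omega$ so small that the bound in \eqref{count} is positive. With positive probability the event in \eqref{count} occurs infinitely often along this subsequence. Fix a sample path on which this happens and the conditional laws converge.

If the row sums of a row-wise i.i.d.\ array with $k\to\infty$ converge to a normal law, then
\[
kP^*(|Y_1^*|>1)\to0\qquad\text{and}\qquad kE^*\min\{(Y_1^*)^2,1\}=O(1).
\]
This is the necessity part of the normal convergence criterion, cf.\ Kallenberg (2002, Theorem 5.15). Such an array is automatically a null array, because the $k$th powers of its characteristic functions converge locally uniformly to a function without zeros.

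On the other hand, put $y=c\delta\sqrt{b/k}$. On our sample path, $kP^*(|Y_1^*|\ge y)\ge\omega r/8$ infinitely often. If $y>1$ for infinitely many of these $n$, this contradicts the first property. Otherwise it contradicts the second, since $ry^2\to\infty$ by \eqref{blow}.
\end{proof}

\end{document}
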